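\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ex}{\mathbf{e}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{On the Delay Margin of Event-Triggered Consensus of Linear Agents with Unsynchronized Sampled Receivers under Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much delay $N$ identical controllable linear agents can tolerate, over all protocols, when they have no common clock and must agree on a trajectory that retains their fastest mode. Packets carry real numbers and have a known constant delay $d$. An agent may broadcast at any instants that are at least $\tau$ apart. It reads incoming packets every $\Delta>0$ seconds of its own clock, which has an unknown offset. Let $\gamma>0$ be the required convergence rate plus the growth rate of the agents' free velocity. On a strongly connected directed graph, such a consensus is achievable if $\gamma(\tau+\Delta)\ex^{\kappa\gamma d}\leq 1/(8N^2)$. It fails, for every protocol and almost all offsets, if the same quantity is at least $200N^6$. The exponent $\kappa$ is the cycle time of a min-max map defined by the graph; it equals $1$ for undirected graphs and $N-1$ for the directed ring. If the free velocity is unbounded, then strong connectivity is necessary, and periodic and periodic event-triggered protocols fail on every graph, even without delay. If it is bounded, a spanning tree and periodic broadcasts give asymptotic consensus for every delay.
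\end{abstract}

\section{Introduction} \label{sec:intro}
In event-triggered consensus each agent chooses its broadcasting instants from local information \cite{Dimarogonas12}, \cite{Seyboth13}, \cite{Garcia14}, \cite{Nowzari19}. Two benefits are usually claimed: fewer transmissions, and freedom from the network-wide synchronization that periodic schemes need.

Garcia, Cao, Wang, and Casbeer \cite{Garcia15} pursued both for linear agents on directed graphs, with emphasis on unstable dynamics. Their agents run models of their neighbors and advance each received state by $\ex^{Ad}$ to compensate for a constant delay $d$. They prove consensus at an exponential rate $\lambda$, with a positive minimum inter-event time $\tau$, for all sufficiently small $d$. They also observe that convergence rate is traded against communication. Their conditions are sufficient and concern one protocol, which leaves two questions open. What relation between $\lambda$, $\tau$, $d$, and the graph must \emph{every} protocol obey? And can unsynchronized agents do something with events that they cannot do with periodic transmissions?

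Later work has produced protocols with guaranteed or designable inter-event times \cite{Berneburg21}, \cite{Qian21}, again as sufficient conditions. The role of timing has received attention recently. Barkai and Mor\u{a}rescu \cite{Barkai26} show that arbitrarily small transmission delays destroy agreement on a prescribed periodic trajectory under linear time-invariant diffusive coupling. Han, Hou, and Ong \cite{Han26} obtain agreement on periodic references without a global time index, in discrete time, when a known least delay is eventually attained. For a single control loop, clock offsets are studied in \cite{Okano18} and the information in event times in \cite{Khojasteh20}. We know of no earlier answer to the two questions above for unsynchronized unstable agents.

If receivers measure arrival times exactly and $d$ is known, one packet per link reveals the clock offsets, and there is no trade-off at all. We remove this idealization: each receiver is read with a period $\Delta>0$, which may be arbitrarily small. The delay remains known and constant, and packets still carry real numbers. We ask for a consensus that keeps the fastest mode of the agents. The answer then depends on the growth of the free velocity $\|A\ex^{At}\|$.
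\begin{itemize}
\item If it is bounded, a spanning tree and periodic broadcasts give asymptotic consensus, for all $d$ and $\tau$.
\item If it is unbounded, the graph must be strongly connected, and the broadcasting instants cannot be confined to any fixed schedule of bounded density. For polynomial growth, event-triggered broadcasting then succeeds for all $d$ and $\tau$.
\item If its exponential growth rate is $a$ and $\gamma=a+\lambda>0$, then on a strongly connected graph the largest admissible value of $\tau+\Delta$ is
\begin{align}
\gamma^{-1}\,\ex^{-\kappa\gamma d}, \nonumber
\end{align}
up to a factor polynomial in $N$ and independent of all other data. Here $\kappa$ is a combinatorial invariant of the graph.
\end{itemize}
The last statement is the main result. It gives the delay margin over all protocols to leading order as $\tau+\Delta\to0$.

Several ingredients are borrowed. Shifting clocks without changing what the agents see is the classical method for lower bounds in clock synchronization \cite{Lundelius84}, \cite{Freris11}. Adding offset intervals along paths is also standard \cite{PattShamir94}. Probes aimed at the ticks of a remote clock appear in \cite{Zander08}, and binary search for a single unknown with delayed answers is solved in \cite{Ambainis02}. Min-max maps and their cycle times are treated in \cite{Gunawardena94}, \cite{Gaubert04}. What is new here is the network exponent $\kappa$, together with a moment inequality that shows that no adaptive use of event times improves on it.

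Section \ref{sec:Problem} defines $\kappa$ and states the problem. Section \ref{sec:cons} shows when event-triggering and strong connectivity are necessary. Section \ref{sec:Delays} proves the main result. Section \ref{sec:Examples} contains examples, and Section \ref{sec:Conclusions} gives conclusions.

\section{Preliminaries} \label{sec:Problem}

\textit{Notation}.
The exponential is written $\ex$, while $e$ and $f$ denote edges. The indicator vector of a set $S$ is $1_S$. Vector inequalities, and sums of a vector and a scalar, are taken entrywise. The terms ``null'' and ``almost every'' refer to Lebesgue measure.

\subsection{Graph Theory}
Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be a directed graph without loops on $\mathcal{V}=\{1,\dots,N\}$, $N\geq2$. An edge $e=(e^-,e^+)$ carries the broadcasts of agent $e^-$ to agent $e^+$. The length of a shortest directed path from $i$ to $j$ is $\dist(i,j)$. A \emph{root} is an agent with a directed path to every other agent. The graph has a spanning tree if it has a root, and it is strongly connected if all agents are roots. A \emph{chain} is a path whose edges may be traversed in either direction. A \emph{cut} is a nonempty proper subset $S$ of $\mathcal{V}$, and $\partial S$ is the set of edges, of either direction, with exactly one end in $S$.

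Let $\mathcal{G}$ be strongly connected. For edges $f$ and $e$ put
\begin{align}
\ell(f,e)=1+\dist(f^+,e^-). \nonumber
\end{align}
This counts the hops from a transmission on $f$ until the sender of $e$ can learn when that transmission was read. For $b\in[-\infty,\infty)^{\mathcal{E}}$ define
\begin{align}
T(b)_e&=\min_{P}\,\max_{f\in P}\,\big(b_f+\ell(f,e)\big) \label{eq:Tpath}\\
&=\max_{S}\,\min_{f\in\partial S}\,\big(b_f+\ell(f,e)\big). \label{eq:Tcut}
\end{align}
Here $P$ ranges over the chains joining the ends of $e$, including $e$ itself, and $S$ ranges over the cuts with $e\in\partial S$. The two expressions agree by bottleneck duality \cite{Edmonds70}. Indeed, every such chain meets every such $\partial S$. Conversely, the agents joined to $e^-$ by chains whose edges all have value below \eqref{eq:Tpath} form such a cut.

The map $T$ is continuous and monotone, and $T(b+c)=T(b)+c$ for real $c$. Put $L_k=T^k(0)$. Since $T(0)\geq1$, we have $L_{k+1}\geq L_k+1$. Define
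\begin{align}
\kappa=\lim_{k\to\infty}\frac1k\max_{e\in\mathcal{E}}L_k(e). \label{eq:kappa}
\end{align}
Informally, the timing of an edge can be refined once its sender knows the previous refinement along some chain joining its ends. Then $\kappa$ is the number of hops per refinement in the long run. The next lemma is an instance of nonlinear Perron--Frobenius theory \cite{Gaubert04}; we include the short proof.

\begin{lemma}\label{lem:kappa}
The limit \eqref{eq:kappa} exists, and
\begin{align}
1\leq\kappa\leq\max_e\dist(e^+,e^-)\leq N-1. \nonumber
\end{align}
There is $b\in[-\infty,0]^{\mathcal{E}}$ with $\max_e b_e=0$ and $T(b)=b+\kappa$.
\end{lemma}

\textit{Proof}.
The map $T$ is nonexpansive in the maximum norm. Hence for $0<\alpha<1$ there is a finite vector with $b^\alpha=T(\alpha b^\alpha)$. Put $m_\alpha=\max_e b^\alpha_e$ and $\chi_\alpha=(1-\alpha)m_\alpha$. From $1\leq\ell\leq N$ we get $b^\alpha\geq0$ and $1\leq\chi_\alpha\leq N$. Also $T(\alpha b^\alpha)\leq\alpha b^\alpha+\chi_\alpha$, so $L_k\leq\alpha b^\alpha+k\chi_\alpha$ for all $k$.

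Along some sequence $\alpha\to1$ we have $\chi_\alpha\to\chi$ and $b^\alpha-m_\alpha\to b\in[-\infty,0]^{\mathcal{E}}$, with $\max_e b_e=0$. Passing to the limit in
\begin{align}
T\big(\alpha(b^\alpha-m_\alpha)\big)=b^\alpha-m_\alpha+\chi_\alpha \nonumber
\end{align}
gives $T(b)=b+\chi$, and so $L_k\geq b+k\chi$. The two bounds on $L_k$ show that the limit exists and equals $\chi$. Finally, a shortest directed path from $e^+$ to $e^-$, used in \eqref{eq:Tpath}, gives $T(0)_e\leq\dist(e^+,e^-)$. $\square$

\subsection{Problem Statement}
The agents obey
\begin{align}
\dot{x}_i(t)=Ax_i(t)+Bu_i(t),\quad i=1,\dots,N, \label{eq:agents}
\end{align}
where $x_i\in\mathbb{R}^n$ and $(A,B)$ is controllable. Agent $i$ starts in the state $x_i^0$ at an unknown time $\theta_i$. It measures its own state, and its clock shows the local time $t-\theta_i$. For an edge $e=(i,j)$ put $\psi_e=\theta_i-\theta_j$.

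A broadcast places a packet on each outgoing edge of the sender. The local sending time $s\geq0$ is called its \emph{stamp}. After a known delay $d\geq0$ the packet enters a buffer belonging to that edge. Each agent reads its buffers at the fixed local times $0,\Delta,2\Delta,\dots$, and obtains no other information on arrival times. Thus a packet with stamp $s$ on edge $e$ is read at the receiver's local time
\begin{align}
\rho=\max\Big\{0,\ \Delta\Big\lfloor\frac{s+d+\psi_e}{\Delta}\Big\rfloor+\Delta\Big\}. \label{eq:read}
\end{align}
In all cases $s+d+\psi_e<\rho$. If $\rho>0$ and the packet contains its stamp, the receiver learns that
\begin{align}
\psi_e\in[\rho-\Delta-s-d,\ \rho-s-d). \label{eq:interval}
\end{align}

The \emph{history} of an agent is the record, in local time, of its state and of the packets that it has read and sent. A \emph{protocol} is any deterministic causal rule by which each agent chooses, from its history, a locally integrable input, its broadcasting instants, and the packet contents. Consecutive broadcasts of an agent must be at least $\tau>0$ apart. Packets have unlimited size, and the rule may depend on all problem data except $\theta$. For a given protocol and given initial states, each $\theta\in\mathbb{R}^N$ determines one \emph{execution}. We write
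\begin{align}
h=\tau+\Delta. \nonumber
\end{align}

A protocol is \emph{clocked} if the stamps of each agent lie in a fixed set with $O(s)$ points in $[0,s]$. Periodic protocols are clocked, and so are event-triggered protocols whose conditions are checked periodically. We use ``event-triggered'' in the broad sense that broadcasting instants are computed on line from the local history.

The agents reach \emph{consensus at rate} $\lambda\geq0$ if
\begin{align}
\max_{i,j}\|x_i(t)-x_j(t)\|=o(\ex^{-\lambda t}). \label{eq:cons}
\end{align}
The case $\lambda=0$ is asymptotic consensus. The agents could satisfy \eqref{eq:cons} without communicating, by steering to the origin. To exclude this, put
\begin{align}
v_i(t)=\max_{t_1,t_2\in[t,t+1]}\|x_i(t_1)-x_i(t_2)\|, \nonumber
\end{align}
and call the consensus \emph{nontrivial} if $v_1(t)\geq c\|A\ex^{At}\|$ for some $c>0$ and all large $t$.

For $A\neq0$, the Jordan form shows that $\|A\ex^{At}\|$ has exact order $t^p\ex^{at}$ for a real $a$ and an integer $p\geq0$. For exponentially unstable agents, $a$ is the largest real part of an eigenvalue of $A$. For oscillators and for chains of two or more integrators, $a=0$. For $z$ outside a proper subspace, $\|A\ex^{At}z\|$ has the same order. So does the oscillation of $\ex^{At}z$ over $[t,t+1]$, because
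\begin{align}
\ex^{A\epsilon}-I=\Big(\int_0^\epsilon\ex^{Au}du\Big)A \label{eq:shift}
\end{align}
and the integral is invertible for small $\epsilon>0$. Nontriviality therefore asks that the common trajectory move as fast as a generic free trajectory, as it does in \cite{Garcia15} for generic initial states.

\section{Consensus with directed graphs and unsynchronized clocks} \label{sec:cons}
We begin with three lemmas that hold for every protocol and all fixed initial states. The \emph{margin} of a packet with stamp $s$ on edge $e$ is the distance from $s+d+\psi_e$ to $\Delta\mathbb{Z}$. A change of $\psi_e$ smaller than the margin does not affect \eqref{eq:read}.

Call a cube $Q=\{\theta:\|\theta-\theta^0\|_\infty<r\}$ \emph{small} if $24r\leq\min\{\tau,\Delta\}$ and $\theta_i-\theta_j\notin\Delta\mathbb{Z}$ on $Q$ for all $i\neq j$. Countably many small cubes, with $r$ below any prescribed bound, cover almost all of $\mathbb{R}^N$. When working in one cube we shift the time origin so that $\theta^0\geq0$. The \emph{nominal time} of the local time $s$ of agent $i$ is $s+\theta_i^0$; it is within $r$ of the true time. A packet is \emph{critical} if the margin of its stamp, evaluated at $\theta^0$, is less than $4r$.

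\begin{lemma}\label{lem:cube}
Let $Q$ be a small cube.

(a) A noncritical packet has margin greater than $2r$ on $Q$. A critical packet on $e$ has margin $|\psi_e-z|$, where $z$ depends only on $e$ and the stamp. Critical packets on one edge are sent at least $h/3$ apart.

(b) As $\theta$ ranges over $Q$, the joint history up to nominal time $t\geq0$ takes at most $2^{|\mathcal{E}|(3t/h+2)}$ values. Each is taken on a set defined by finitely many linear inequalities.
\end{lemma}

\textit{Proof}.
On $Q$, each $\psi_e$ differs by less than $2r$ from its value at $\theta^0$. Together with $6r<\Delta/2$, this gives the first two claims of (a). Since $8r<\tau$, two critical packets on one edge correspond to different multiples of $\Delta$. Their stamps therefore differ by at least $\max\{\tau,\Delta-8r\}\geq h/3$.

For (b), note that the reading instants of all agents occur in the same order throughout $Q$. Process them in this order. The readings processed so far fix the history of each agent before its next reading instant. Hence they fix all packets that could arrive before the current instant. Whether such a packet does arrive in time is a linear inequality in $\theta$. If the outcome varies over $Q$, the packet is critical and has nominal time at most $t+2r$. Moreover, since $4r<\Delta$, its outcome varies at no other reading instant. The joint histories are thus the leaves of a binary tree of depth at most $|\mathcal{E}|(3(t+2r)/h+1)$. $\square$

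Part (b) also ensures that all sets and functions of $\theta$ used below are measurable. The next lemma identifies the packets through which an agent can detect a shift of some of the clocks.

\begin{lemma}\label{lem:causal}
Let $S$ be a cut, let $\theta'=\theta+\delta1_S$, and fix an agent $i$ and a local time $s$. Suppose that in execution $\theta$, for every $f\in\partial S$ with $\dist(f^+,i)<\infty$, all packets sent on $f$ before the true time
\begin{align}
s+\theta_i+2|\delta|-\big(1+\dist(f^+,i)\big)d \label{eq:deadline}
\end{align}
have margin greater than $|\delta|$. Then agent $i$ has the same history on $[0,s]$ in the executions $\theta$ and $\theta'$.
\end{lemma}

\textit{Proof}.
For each agent $j$ with $\dist(j,i)<\infty$ put $t_j=s+\theta_i'-d\dist(j,i)$. We claim that, up to time $t_j$ of execution $\theta'$, agent $j$ reads at each local instant the same packets as in execution $\theta$. Suppose not, and take an earliest violation in execution $\theta'$. Let it occur at agent $j$, at local time $\rho$ and true time $t'=\rho+\theta_j'\leq t_j$.

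Let $f=(k,j)$ be an edge. Since $t_k\geq t'-d$, agent $k$ has the same history in both executions at all local times
\begin{align}
s'<t'-d-\theta_k'. \label{eq:common}
\end{align}
Consider a packet on $f$, with stamp $s'$, that is read at $\rho$ in one of the executions. If this happens in $\theta'$, then \eqref{eq:common} holds, so the packet is also sent in $\theta$. In either case it is a packet of execution $\theta$, sent there before $t'-d+|\delta|$, and hence before \eqref{eq:deadline}.

If $f\notin\partial S$, then $\psi_f$ is unchanged. If $f\in\partial S$, the margin exceeds $|\delta|$. So \eqref{eq:read} gives $\rho$ for both offset vectors. In particular \eqref{eq:common} holds, and the packet is sent, and read at $\rho$, in both executions. This contradicts the violation. $\square$

Let $\mu_S(t)$ be the minimum of $1$ and the margins of all packets sent on $\partial S$ before time $t$.

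\begin{lemma}\label{lem:speed}
Let $S$ be a cut. For almost every $\theta$ at which the agents reach consensus at rate $\lambda$,
\begin{align}
v_1(t)\,\mu_S(t+4)=o(\ex^{-\lambda t}). \nonumber
\end{align}
\end{lemma}

\textit{Proof}.
By Egorov's theorem it suffices to treat a bounded set $\Omega$ of offsets on which the disagreement is at most $\epsilon(t)$ for large $t$, where $\epsilon(t)=o(\ex^{-\lambda t})$ is nonincreasing and independent of $\theta$. By the theorems of Lebesgue and Fubini, for almost every $\theta\in\Omega$ the set $\mathcal{D}=\{\delta:\theta+\delta1_S\in\Omega\}$ has density one at $0$.

Fix such a $\theta$. Choose $\eta_0\in(0,1]$ so that $\mathcal{D}_\eta=\mathcal{D}\cap(-\eta,\eta)$ has measure greater than $3\eta/2$ for $0<\eta\leq\eta_0$. Then $\mathcal{D}_\eta$ meets each of its translates by at most $\eta$. Thus every number in $[0,\eta]$ is a difference of two points of $\mathcal{D}_\eta$.

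Take $i\in S$, $j\notin S$, and $\eta=\eta_0\mu_S(t+4)$, which we may assume to be positive. Let $t_1,t_2\in[t,t+1]$ with $|t_1-t_2|\leq\eta$. Choose $\delta_1,\delta_2\in\mathcal{D}_\eta$ with $t_1+\delta_1=t_2+\delta_2=:t'$. Let $x$ refer to execution $\theta$. By Lemma \ref{lem:causal}, at time $t'$ of execution $\theta+\delta_k1_S$, $k=1,2$, agents $i$ and $j$ have the states $x_i(t_k)$ and $x_j(t')$. Both offset vectors lie in $\Omega$, so
\begin{align}
\|x_i(t_1)-x_i(t_2)\|\leq2\epsilon(t-1). \nonumber
\end{align}
Adding at most $\lceil1/\eta\rceil$ such steps gives $v_i(t)\leq4\epsilon(t-1)/\eta$. Finally, $v_1(t)\leq v_i(t)+2\epsilon(t)$. $\square$

\begin{theorem}\label{th:structure}
Let $d\geq0$ and $\tau,\Delta>0$ be arbitrary.

(i) Assume that $\|A\ex^{At}\|$ is bounded on $t\geq0$ and that agent $1$ is a root. Then a periodic protocol gives $x_j(t)-\ex^{A(t-\theta_1)}x_1^0\to0$ and $u_j(t)\to0$ for every $j$, all offsets, and all initial states.

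(ii) Assume that $\|A\ex^{At}\|$ is unbounded. Fix a protocol and initial states. If $\mathcal{G}$ is not strongly connected, or if the protocol is clocked, then the offsets at which the agents reach nontrivial asymptotic consensus form a null set.
\end{theorem}

\textit{Proof}.
(i) All agents broadcast with a period $\tau'\geq\tau$ such that $\tau'/\Delta$ is irrational. The receiver of each edge intersects the intervals \eqref{eq:interval}. The stamps are dense modulo $\Delta$, so the intersection shrinks to $\psi_e$. The agents forward these intervals and $x_1^0$. By adding intervals along a directed path from agent $1$, agent $j$ obtains an estimate $\hat\psi_{j1}(t)\to\theta_j-\theta_1$. Once it has an estimate, it applies
\begin{align}
u_j=F(x_j-y_j), \label{eq:control}
\end{align}
where $A+BF$ is Hurwitz and $y_j=\ex^{A(t-\theta_j+\hat\psi_{j1})}x_1^0$. This uses only local time. With $x^*=\ex^{A(t-\theta_1)}x_1^0$ we have
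\begin{align}
\tfrac{d}{dt}(x_j-x^*)=(A+BF)(x_j-x^*)-BF(y_j-x^*). \label{eq:track}
\end{align}
By \eqref{eq:shift}, $\|y_j-x^*\|$ is at most a constant times $\|A\ex^{At}\|$ times the estimation error. It tends to zero, and (i) follows.

(ii) If $\mathcal{G}$ is not strongly connected, let $S$ be a cut that no edge enters. The histories of the agents in $S$ are then unchanged by adding $\delta1_S$ to $\theta$. If the protocol is clocked, let $S$ be any cut.

Fix a small cube $Q$ and a chord of $Q$ parallel to $1_S$. In both cases, the packets sent on $\partial S$ before time $t$ have their stamps in a set of $O(t)$ numbers that is fixed along the chord. The implied constant is the same for all chords. On each edge of $\partial S$, a given stamp has margin below $y/t$ for a set of $\delta$ of measure at most $2y/t$. Hence, for $0<y\leq1\leq t$, the set $\{\theta\in Q:t\mu_S(t)<y\}$ has measure at most $Cy$, with $C$ independent of $t$ and $y$. By Fatou's lemma, $t\mu_S(t)\to0$ only on a null set.

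Since $\|A\ex^{At}\|$ is unbounded, it grows at least linearly. By Lemma \ref{lem:speed}, nontrivial consensus forces $t\mu_S(t)\to0$, except on a null set. $\square$

\begin{remark}
Part (ii) remains true if the positive minimum inter-event time depends on the execution, as in \cite{Garcia15}. Enforcing a waiting time $1/k$ leaves unchanged the executions that already respect it, and a countable union of null sets is null.
\end{remark}

\section{Event-triggered consensus and the admissible communication delays} \label{sec:Delays}
Theorem \ref{th:structure} leaves one possibility for agents with unbounded velocity. A sender must learn when its earlier packets were read, and use this knowledge to place its next broadcasts. The following theorem shows how much can be gained in this way.

\begin{theorem}\label{th:main}
Assume that $\mathcal{G}$ is strongly connected, that $A\neq0$, and that $\lambda\geq0$ and $\gamma=a+\lambda>0$. Let $d\geq0$ and $\tau,\Delta>0$.

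(i) If
\begin{align}
\gamma(\tau+\Delta)\,\ex^{\kappa\gamma d}\leq\frac{1}{8N^2}, \label{eq:suff}
\end{align}
then there is a protocol such that, for all offsets and all initial states, every $x_j(t)-x^*(t)$ and every $u_j(t)$ is $o(\ex^{-\lambda t})$, where
\begin{align}
x^*(t)=\frac1N\sum_{i=1}^N\ex^{A(t-\theta_i)}x_i^0. \nonumber
\end{align}
For each $\theta$, this consensus is nontrivial for all initial states outside a proper subspace. The protocol uses $N$ and the agent labels, but no knowledge of the edges or of $\kappa$.

(ii) If
\begin{align}
\gamma(\tau+\Delta)\,\ex^{\kappa\gamma d}\geq200N^6, \label{eq:nec}
\end{align}
then, for every protocol and all initial states, the offsets at which the agents reach nontrivial consensus at rate $\lambda$ form a null set.
\end{theorem}

\textit{Proof of (i)}.
Put
\begin{align}
q=\Big\lfloor\frac{1}{2N^2\gamma h}\Big\rfloor,\quad \sigma=2N^2qh,\quad \epsilon_k=\Delta q^{-k}. \nonumber
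\end{align}
By \eqref{eq:suff}, $q\geq3\ex^{\kappa\gamma d}$. Since $\gamma\sigma\leq1<\ln3$, we obtain
\begin{align}
\ln q>\gamma(\kappa d+\sigma). \label{eq:gain}
\end{align}

\emph{Broadcasting rule.} Each agent makes one broadcast in each local slot $[mh,mh+\Delta)$, $m=0,1,\dots$. Its inter-event times therefore exceed $\tau$. A packet contains the sender's label, the stamp, the initial states known to the sender, and its current interval for each $\psi_e$ that it has heard of. Agents intersect the intervals that they receive with their own, and the receiver of $e$ also uses \eqref{eq:interval}. An interval has \emph{level} $k$ if its length is at most $\epsilon_k$.

The position of a broadcast within its slot is used to test the offsets. A \emph{probe at} $z$ is a broadcast whose stamp satisfies $s+d+z\in\Delta\mathbb{Z}$. Every slot contains one such $s$. The resulting interval \eqref{eq:interval} lies either in $(-\infty,z)$ or in $[z,\infty)$.

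For each $j\neq i$, agent $i$ reserves the slots with $m\equiv j\pmod N$ for a sequence of \emph{bursts}, numbered $1,2,\dots$. Burst $k+1$ is triggered when the preceding bursts for $j$ are complete and agent $i$ holds level $k$ intervals on all edges of some chain from $i$ to $j$. Adding these intervals with the appropriate signs gives a number $z$ with
\begin{align}
z\leq\theta_i-\theta_j\leq z+(N-1)\epsilon_k. \nonumber
\end{align}
The burst consists of the $Nq$ probes at $z+l\epsilon_{k+1}$, $0\leq l<Nq$. The last of these points exceeds $z+(N-1)\epsilon_k$. Agent $j$ has already started, since an edge incident to it has produced an interval. So if $e=(i,j)$ is an edge, agent $j$ holds a level $k+1$ interval for $\psi_e$ after reading the burst. In a slot that carries no probe, the agent broadcasts at the start of the slot.

\emph{Progress of the intervals.} Let $t_0$ be a time by which all agents have started and the receiver of each edge holds a level $0$ interval for it. We claim that by time
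\begin{align}
t_0+dL_k(e)+k\sigma \label{eq:schedule}
\end{align}
the first $k$ bursts for the edge $e$ have been read, so that $e^+$ holds a level $k$ interval for $\psi_e$. This is true for $k=0$. Assume it for $k$, and take a chain $P$ that attains $L_{k+1}(e)=T(L_k)_e$ in \eqref{eq:Tpath}. Forwarding over one hop takes at most $d+3h$. Hence the level $k$ intervals of all $f\in P$ reach $e^-$ by time
\begin{align}
t_0+d\big(L_{k+1}(e)-1\big)+k\sigma+3(N-1)h. \nonumber
\end{align}
The earlier bursts are also complete by then, because $L_k\leq L_{k+1}-1$. Sending and reading the next burst takes at most $N^2qh+2h+d$. Since $3Nh+N^2qh\leq\sigma$, the claim follows for $k+1$.

By \eqref{eq:kappa} and \eqref{eq:schedule}, all agents hold level $k$ intervals for all edges by time $k(\kappa d+\sigma)+o(k)$. In view of \eqref{eq:gain}, agent $j$ has estimates $\hat\psi_{ji}(t)$ of all the differences $\theta_j-\theta_i$ with error $O(\ex^{-\gamma_1t})$, for some $\gamma_1>\gamma$.

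\emph{Control law.} Agent $j$ applies zero input until it has these estimates and all initial states. It then applies \eqref{eq:control} with the model
\begin{align}
y_j(t)=\frac1N\sum_{i=1}^N\ex^{A(t-\theta_j+\hat\psi_{ji}(t))}x_i^0. \nonumber
\end{align}
The gain $F$ is chosen so that all eigenvalues of $A+BF$ have real part less than $-\lambda$. By \eqref{eq:shift},
\begin{align}
\|y_j(t)-x^*(t)\|=O\big(t^p\ex^{(a-\gamma_1)t}\big),\quad a-\gamma_1<-\lambda. \nonumber
\end{align}
Equation \eqref{eq:track} now gives the stated convergence. Since $\gamma>0$, the tracking error is $o(\|A\ex^{At}\|)$. The map from the initial states to $x^*(0)$ is linear and onto, so the consensus is nontrivial outside a proper subspace. $\square$

\textit{Proof of (ii)}.
By Lemma \ref{lem:speed}, nontrivial consensus requires margins that shrink at rate $\gamma$ on every cut. We exhibit a cut on which they shrink more slowly.

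By \eqref{eq:nec} we can choose $0<\gamma_0<\gamma$ with
\begin{align}
\gamma_0h\,\ex^{\kappa D}>196N^6,\quad D=\gamma_0d. \label{eq:g0}
\end{align}
Fix a small cube $Q$ with $4r\leq1/\gamma_0$. For $m=0,1,\dots$, let \emph{window} $m$ consist of the nominal times in $[m/\gamma_0,(m+1)/\gamma_0)$. By Lemma \ref{lem:cube}, an edge carries at most
\begin{align}
M=\frac{3}{\gamma_0h}+1 \nonumber
\end{align}
critical packets per window. Let $w_{e,m}(\theta)$ be the least margin of a critical packet sent on $e$ in window $m$, with value $\infty$ if there is none. Put $\beta(\theta)=r-\|\theta-\theta^0\|_\infty$ and
\begin{align}
\Phi_e(m)=\int_Q w_{e,m}^{-1/2}d\theta,\quad \Phi_*=\int_Q\beta^{-1/2}d\theta. \nonumber
\end{align}
These integrals are finite, the first because only finitely many stamps occur in each window.

\emph{A moment inequality.} We show that for every cut $S$ and every $e\in\partial S$,
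\begin{align}
\Phi_e(m)\leq2\sqrt{M}\Big(\Phi_*+\sum_{(f,m')\in\mathcal{P}}\Phi_f(m')\Big), \label{eq:moment}
\end{align}
where
\begin{align}
\mathcal{P}=\{(f,m'):f\in\partial S,\ 0\leq m'<m+2-\ell(f,e)D\}. \nonumber
\end{align}
Let $R(\theta)$ be the minimum of $\beta(\theta)$ and of all $w_{f,m'}(\theta)$ with $(f,m')\in\mathcal{P}$. Let $|\delta|<R(\theta)$. Apply Lemma \ref{lem:causal} to the agent $e^-$, with $s$ the local time at which window $m$ ends. A packet on $f$ sent before \eqref{eq:deadline} has nominal time below $(m+1)/\gamma_0+4r-\ell(f,e)d$, so its window is listed in $\mathcal{P}$. Whether it is critical or not, its margin exceeds $|\delta|$. Therefore $\theta+\delta1_S$, which lies in $Q$, produces the same stamps on $e$ in window $m$ as $\theta$ does.

Now consider a chord of $Q$ parallel to $1_S$, parametrized by $\delta$. Around each of its points take the open interval of radius $R$, and let $U$ be the union of these intervals. Since $R>0$ almost everywhere, $U$ has full measure in almost every chord. The stamps on $e$ in window $m$ are locally constant on $U$, and hence constant on each component $J$ of $U$. Moreover, $2R\leq|J|$ at every point of $J$, where $|J|$ denotes length.

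Along the chord, $\psi_e$ has slope $\pm1$. By Lemma \ref{lem:cube}(a), the part of $J$ on which $w_{e,m}<y$ has measure at most $2My$. Consequently
\begin{align}
\int_J w_{e,m}^{-1/2}d\delta&\leq\int_0^{|J|}\Big(\frac{2M}{u}\Big)^{1/2}du=2\sqrt{2M|J|} \nonumber\\
&\leq2\sqrt{M}\int_J R^{-1/2}d\delta. \nonumber
\end{align}
Sum over the components and integrate over the chords. Since $R^{-1/2}\leq\beta^{-1/2}+\sum_{\mathcal{P}}w_{f,m'}^{-1/2}$, this gives \eqref{eq:moment}.

\emph{Choice of the cuts.} Take $b$ from Lemma \ref{lem:kappa}, and put $\mathcal{E}_0=\{e:b_e>-\infty\}$. This set is nonempty. By \eqref{eq:Tcut}, each $e\in\mathcal{E}_0$ has a cut $S_e$ with $e\in\partial S_e$ and
\begin{align}
b_f+\ell(f,e)\geq b_e+\kappa\quad\text{for all }f\in\partial S_e. \label{eq:cuts}
\end{align}
In particular $\partial S_e\subseteq\mathcal{E}_0$. We claim that, for $e\in\mathcal{E}_0$,
\begin{align}
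\operatorname{meas}\{\theta\in Q:w_{e,m}<m^{-4}\ex^{-m}\}=O(m^{-2}). \label{eq:tail}
\end{align}

Suppose first that $\gamma_0h>3N^2$. By Lemma \ref{lem:cube}, only $O(\ex^m)$ critical stamps occur in window $m$ as $\theta$ ranges over $Q$. Each has margin below $y$ on a set of measure $O(y)$, and \eqref{eq:tail} follows.

Suppose now that $\gamma_0h\leq3N^2$. Then $M\leq4N^2/(\gamma_0h)$, and \eqref{eq:g0} gives
\begin{align}
\zeta:=7N^2\sqrt{M}\,\ex^{-\kappa D/2}<1. \nonumber
\end{align}
Modify the protocol for the moment so that all agents are silent after window $m^*$. This changes nothing in the windows $m<m^*$, and \eqref{eq:moment} holds for the modified protocol. The number
\begin{align}
K=\max_{e\in\mathcal{E}_0,\ m\geq0}\Phi_e(m)\,\ex^{-(m-Db_e)/2} \nonumber
\end{align}
is then finite. Let $e\in\mathcal{E}_0$ and $f\in\partial S_e$. Summing a geometric series over the $m'$ with $(f,m')\in\mathcal{P}$, and using \eqref{eq:cuts}, we get
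\begin{align}
\sum_{m'}\Phi_f(m')&\leq\frac{K\,\ex^{(m+2-D\ell(f,e)-Db_f)/2}}{1-\ex^{-1/2}} \nonumber\\
&\leq7K\,\ex^{-\kappa D/2}\,\ex^{(m-Db_e)/2}. \nonumber
\end{align}
Insert this in \eqref{eq:moment} with $S=S_e$. Since $|\partial S_e|\leq N^2/2$ and $m-Db_e\geq0$, the result is $K\leq2\sqrt{M}\Phi_*+\zeta K$. Thus $K$ is bounded independently of $m^*$. For the original protocol it follows that $\Phi_e(m)=O(\ex^{m/2})$ for $e\in\mathcal{E}_0$. Markov's inequality gives \eqref{eq:tail}.

\emph{Conclusion.} Let $S=S_e$ for some $e\in\mathcal{E}_0$, and let $\gamma_0<\gamma_2<\gamma$. Only countably many stamps occur on $Q$, so all margins are positive for almost every $\theta$. By \eqref{eq:tail} and the Borel--Cantelli lemma, for almost every $\theta\in Q$ there is $c>0$ with $\mu_S(t)\geq c\,\ex^{-\gamma_2t}$ for all $t\geq0$. By Lemma \ref{lem:speed}, consensus at rate $\lambda$ then implies, outside a null set,
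\begin{align}
v_1(t)=o\big(\ex^{(\gamma_2-\lambda)t}\big). \nonumber
\end{align}
Since $\gamma_2-\lambda<a$, nontriviality fails. Countably many cubes $Q$ cover almost all offsets. $\square$

\begin{remark}
Let $d^*$ be the supremum of the delays for which some protocol and some initial states give nontrivial consensus at rate $\lambda$ on a set of offsets of positive measure. If $8N^2\gamma h\leq1$, Theorem \ref{th:main} gives
\begin{align}
\frac{1}{\kappa\gamma}\ln\frac{1}{8N^2\gamma h}\leq d^*\leq\frac{1}{\kappa\gamma}\ln\frac{200N^6}{\gamma h}. \label{eq:margin}
\end{align}
Thus $d^*\sim\ln(1/h)/(\kappa\gamma)$ as $h\to0$. For fixed $\tau$ the upper bound stays finite as $\Delta\to0$. Exact arrival times, which allow every delay, are therefore a singular limit.
\end{remark}

\begin{remark}
If $a=0$, then \eqref{eq:suff} holds for any $d$, $\tau$, and $\Delta$ once $\lambda>0$ is small enough. Triple integrators on a strongly connected graph can thus reach nontrivial consensus with arbitrarily rare events and any delay. By Theorem \ref{th:structure}(ii), every periodic protocol fails for them at almost all offsets, however short its period.
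\end{remark}

\begin{remark}
The proof of (ii) uses the dynamics only through the fact that a history determines a continuous local trajectory. Hence, for any $\gamma>0$ satisfying \eqref{eq:nec}, even nonlinear and heterogeneous time-invariant agents that agree at rate $\lambda$ obey $v_1(t)=o(\ex^{(\gamma-\lambda)t})$ for almost all offsets. Part (i), in contrast, relies on an exactly known constant delay, equal clock rates, and exact placement of the broadcasts. We claim no robustness to random jitter.
\end{remark}

\section{Examples} \label{sec:Examples}
By monotonicity of $T$, a finite vector with $T(b)\leq b+c$ proves $\kappa\leq c$. A vector $b\not\equiv-\infty$ with $T(b)\geq b+c$ proves $\kappa\geq c$.

For a connected undirected graph, Lemma \ref{lem:kappa} gives $\kappa=1$, whatever the diameter. For the directed ring, $T(0)=N-1$ on every edge, so $\kappa=N-1$. As $h\to0$, the ring tolerates $N-1$ times less delay than an undirected path.

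The exponent need not be an integer. Add the edge $(2,1)$ to the ring $1\to2\to3\to4\to1$, and put
\begin{align}
b_{(2,3)}=0,\quad b_{(3,4)}=-\tfrac13,\quad b_{(4,1)}=-\tfrac23. \nonumber
\end{align}
With $b_{(1,2)}=b_{(2,1)}=-\infty$ we have $T(b)=b+8/3$. With $b_{(1,2)}=b_{(2,1)}=-10$ we have $T(b)\leq b+8/3$. Hence $\kappa=8/3$.

Finally, consider the six agents of \cite{Garcia15}, with
\[
A=\begin{bmatrix}0.192&-0.439\\0.431&0.108\end{bmatrix},\quad
B=\begin{bmatrix}-1.45\\0.93\end{bmatrix},
\]
so that $a=0.15$. Their graph has a spanning tree, but agents $4$ and $5$ have no outgoing edges. By Theorem \ref{th:structure}(ii), for any $\Delta>0$ and even for $d=0$, every protocol with a positive minimum inter-event time fails to give nontrivial consensus at almost all offsets.

The other four agents form a strongly connected graph, consisting of the triangle $1\to2\to3\to1$ and the path $2\to6\to3$. Put $b_{(2,6)}=3$ and $b_{(6,3)}=2$. With $b=0$ on the triangle, $T(b)\leq b+2$. With $b=-\infty$ on the triangle, the cut $\{6\}$ gives $T(b)\geq b+2$. Hence $\kappa=2$. Take $\lambda=0.03$ and $\tau=0.001$ seconds, as in \cite{Garcia15}, and let $\Delta=0.001$ seconds. Then \eqref{eq:margin} places the delay margin of this subnetwork between $8.5$ and $60$ seconds.

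\section{Conclusions} \label{sec:Conclusions}
We considered linear agents with a known constant delay, unknown clock offsets, and periodically read receivers. When the free velocity is unbounded, nontrivial consensus requires a strongly connected graph and broadcasting instants that adapt to the received data. On such a graph, for $a+\lambda>0$, feasibility over all protocols is governed by the single quantity
\begin{align}
(a+\lambda)(\tau+\Delta)\,\ex^{\kappa(a+\lambda)d}. \nonumber
\end{align}
The exponent $\kappa$ is exact. The sufficient and necessary thresholds differ by a factor polynomial in $N$, and closing this gap remains open.

\end{document}
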